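\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\textsc{Mluc}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sensitivity to Initial Conditions Determines the Minimax Regret\\ of Undiscounted Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

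\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of undiscounted reinforcement learning when the dynamics are continuous only in the Wasserstein sense, so that they may be deterministic and unstable. The regret is governed by the rate at which trajectories from nearby states drift apart. For Lipschitz problems in dimension $d$ it is $\tilde\Theta(T^{2d/(2d+1)})$ if distances grow by a bounded factor, $\tilde\Theta(T^{1-1/((q+2)d+1)})$ if they grow like $n^q$ in $n$ steps, and $\Theta(T/\log T)$ if they grow exponentially. One formula covers all growth rates. Apart from continuity we assume only a bounded bias span.
\end{abstract}

\section{Introduction}

Most control problems have a continuous state, and their dynamics are continuous in a simple sense: the same action applied in two nearby states leads to nearby successors. Over many steps a small difference may die out, persist, or grow. This paper asks what these behaviors cost a learner who has to maximize the average reward along a single trajectory.

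Ortner and Ryabko~\cite{or} gave the first regret bounds for a general class of undiscounted Markov decision processes (MDPs) with state space $[0,1]^d$. Write $D=d/\alpha$. For $\alpha$-H\"older rewards and transition probabilities they proved an upper bound of $\tilde O(T^{(2D+1)/(2D+2)})$. Later work obtained better rates for smooth transition densities~\cite{lor}, an efficient algorithm~\cite{qian}, and adaptive discretization under uniform ergodicity~\cite{kar}. These papers compare transition probabilities in total variation. Two trajectories from nearby states can then be made to \emph{coincide} after one step with high probability. This excludes every deterministic system whose next state depends on the current one.

Continuity in the Wasserstein distance~\cite{hinderer,rachelson} admits such systems. For Lipschitz problems with resets after a fixed number of steps, the regret exponent is $(d+1)/(d+2)$ whether or not the system is stable~\cite{song,sinclair}. Instability shows only in the constant, which can be exponential in the time between resets~\cite{maran}. Without resets and discounting, the planning horizon has to grow with $T$, and instability can affect the rate itself. For this criterion there are approximation and learning results under contraction or minorization conditions~\cite{kara,zsy}. We know of no regret bounds for general non-contracting dynamics.
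\medskip

Here we give matching upper and lower bounds. Suppose that in $n$ steps the expected distance between two trajectories driven by the same actions grows by a factor of order at most $\psi(n)\ge1$. We show that with $A$ actions the minimax regret is, up to a factor $O(\log^3T)$,
\[
  T/\tau, \qquad\text{where $\tau$ solves}\qquad A\,\tau^{2D+1}\,\psi(\tau)^D = T .
\]
In particular, for fixed $A$ we obtain the following rates.
\begin{center}
\begin{tabular}{lll}
growth $\psi(n)$ & typical example & minimax regret\\ \hline
\rule{0pt}{2.8ex}bounded & marginally stable systems & $\tilde\Theta\big(T^{2D/(2D+1)}\big)$\\
$(1+n)^q$ & chains of integrators & $\tilde\Theta\big(T^{1-1/((q+2)D+1)}\big)$\\
$\gamma^n$, $\gamma>1$ & arbitrary Lipschitz dynamics & $\Theta(T/\log T)$
\end{tabular}
\end{center}
Already the first line has a smaller exponent than the bound of~\cite{or,qian}, for a much larger class. The last line shows that Lipschitz continuity and a bounded bias span always suffice for sublinear regret, but not for a polynomial rate. The latter holds even for deterministic systems on an interval.

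The upper bounds do not follow from discretization and a bound for finite MDPs. An accuracy of $1/\tau$ would then take $\tau^2$ samples per cell and action, whereas the formula allows only $\tau$. Our algorithm saves this factor by estimating the noisy part of the value function on coarse grids and only a nearly noiseless part on the finest one.

\section{Preliminaries}

Let $M$ be an MDP with state space $\sS=[0,1]^d$ and $A\ge2$ actions. Action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$ and a next state with distribution $p(\cdot|s,a)$. We write $|\cdot|$ for the maximum norm, fix $\alpha\in(0,1]$, and put $D:=d/\alpha\ge1$. A function $f$ has \emph{H\"older constant} $\ell$ if $|f(s)-f(s')|\le\ell|s-s'|^\alpha$ for all $s,s'$.

\begin{assumption}\label{ass:rew}
For every action $a$, the function $r(\cdot,a)$ has H\"older constant $L\ge1$.
\end{assumption}

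A \emph{coupling} is a Markov kernel that assigns to each $(s,s',a)$ a distribution on $\sS^2$ with marginals $p(\cdot|s,a)$ and $p(\cdot|s',a)$. It describes two copies of the system that receive the same actions.

\begin{assumption}\label{ass:sens}
There are a coupling and a function $\phi$, the \emph{sensitivity}, such that for all initial states $s_0,s_0'$, all $n\ge1$, and every rule that selects the common action from the joint past,
\[
   \E\,|s_n-s_n'|^\alpha\;\le\;\phi(n)\,|s_0-s_0'|^\alpha .
\]
\end{assumption}

We set $\phi(0):=1$ and $\Lambda:=\max\{1,\phi(1)\}$. If $p(\cdot|s,a)$ is $\gamma$-Lipschitz in $s$ for the Wasserstein distance, then optimal couplings give $\phi(n)=\gamma^{\alpha n}$. For a system $s_{t+1}=F(s_t,a_t,\omega_t)$ one may feed both copies the same noise. Then a saturated integrator has bounded sensitivity, and a chain of them has polynomial sensitivity. Under the total variation condition of~\cite{or}, the maximal coupling gives bounded $\phi$.

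Let $Pf(s,a):=\int f\,dp(\cdot|s,a)$ and $\sB f(s):=\max_a\{r(s,a)+Pf(s,a)\}$. Thus $v_n:=\sB^n0$ is the optimal $n$-step value.

\begin{assumption}\label{ass:span}
There are a number $\rho^*$ and an integer $H\ge1$ with $|v_n(s)-n\rho^*|\le H$ for all $n$ and $s$.
\end{assumption}

Then $\rho^*\in[0,1]$ is the optimal average reward. The assumption holds whenever the optimality equation $\sB h=h+\rho^*$ has a solution of span at most $H$: normalizing $0\le h\le H$, monotonicity of $\sB$ gives $h-H\le v_n-n\rho^*\le h$. No continuity of the bias $h$ and no mixing is required.

\begin{proposition}\label{prop:hold}
Under Assumptions~\ref{ass:rew} and~\ref{ass:sens}, $v_n$ has H\"older constant $L\sum_{i=0}^{n-1}\phi(i)$.
\end{proposition}
\begin{proof}
Start coupled copies in $s$ and $s'$ and choose the actions optimally for the first one. The expected total reward of the second copy is at most $v_n(s')$ and at least $v_n(s)-L\sum_{i<n}\phi(i)|s-s'|^\alpha$.
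\end{proof}

The learner starts in an arbitrary state $s_1$ and collects rewards $r_1,r_2,\ldots$ without resets. Its \emph{regret} after $T$ steps is $T\rho^*-\E\sum_{t=1}^Tr_t$. The \emph{minimax regret} of a class of MDPs is the infimum over algorithms of the supremum of the regret over the class and the initial state. Algorithms may depend on $T$ and on the class. Throughout, $\iota:=\lceil\log_2(2T)\rceil$.

\section{Algorithm}

The algorithm \alg\ (multilevel upper confidence) is shown as Algorithm~\ref{alg}. It works in episodes. In each episode it tries to earn a target $\rho$ per step, guided by an optimistic value function $V$ that only decreases. If $V$ cannot be kept nonnegative, the target was too high and the episode is aborted.

The parameters are an integer $J\ge2$ and numbers $\max\{L,H\}\le\ell_0\le\dots\le\ell_J$. Put $\eps:=2^{-J}$ and $\xi:=\eps/\iota$. For each \emph{level} $j=0,\dots,J$, let $\eta_j$ be the largest power of $1/2$ with $\eta_j^\alpha\le\xi/(\Lambda\ell_j)$. Partition $\sS$ into $N_j=\eta_j^{-d}$ cubes of side $\eta_j$, called \emph{cells}. The partitions are nested, and
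\begin{equation}\label{eq:N}
  (\Lambda\ell_j/\xi)^D\;\le\;N_j\;\le\;2^d(\Lambda\ell_j/\xi)^D .
\end{equation}
With numerical constants $\kappa\le1/12$ and $C_0\ge1$, fixed in Section~\ref{sec:sum}, set
\[
  N:=N_J,\qquad \bar N:=\max_j\,2^{J-j}N_j,\qquad \lambda_j:=\frac{\kappa\,2^{j-J}}{\iota H},\qquad R:=C_0\,\iota^5HA\bar N .
\]
Let $X$ be the set of centers of the level-$J$ cells, and $x_t$ the center of the cell containing $s_t$. Functions on $X$ are also regarded as piecewise constant functions on $\sS$. Let $\sF_j$ be the convex set of functions $X\to[0,2H]$ that have H\"older constant $\ell_j$ on $X$.

A \emph{pair} of level $j$ consists of a level-$j$ cell and an action. Its \emph{children} are the pairs of level $j+1$ with the same action and a cell contained in its own. Each pair keeps a \emph{list} of time steps. Each pair of level $j<J$ also keeps a \emph{reference function} in $\sF_j$, which on level $0$ is always zero. The visits to a pair within an episode are grouped into consecutive \emph{blocks} of lengths $1,2,4,\ldots$

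To evaluate action $a$ in the current state $s_t$, let $I_j$ and $G_j$ be the list and the reference function of the level-$j$ pair containing $(s_t,a)$. The \emph{observations} for $i\in I_j$ are
\[
  Y_{0,i}:=r_i,\qquad Y_{j,i}:=(G_j-G_{j-1})(x_{i+1})\quad(0<j<J),\qquad Y_{J,i}:=(V-G_{J-1})(x_{i+1}).
\]
Let $\bar Y_j$ be their mean and $\hat\sigma_j^2:=|I_j|^{-1}\sum_{i\in I_j}(Y_{j,i}-\bar Y_j)^2$. The optimistic estimate of $r(s_t,a)+PV(s_t,a)$ is
\begin{equation}\label{eq:Q}
  Q(a,V):=\sum_{j=0}^JU_j,\qquad U_j:=\bar Y_j+\lambda_j\hat\sigma_j^2+\frac{12\iota}{\lambda_j|I_j|},
\end{equation}
where $U_j:=\infty$ if $I_j$ is empty. The reference functions are averages of auxiliary functions $W_j\in\sF_j$. These are trained to predict the increments $\nabla_tV$, where $\nabla_tf:=f(x_{t+1})-f(x_t)$.

\begin{algorithm}[t]
\caption{The \alg\ algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $H$, $\alpha$, $\Lambda$, $J$, and $\ell_0,\dots,\ell_J$.
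\STATE \textbf{Initialization:} Set $t:=1$ and $\bar\rho:=1$.
\FOR{episodes $1,2,\ldots$, as long as $t\le T$}
\STATE $\rhd$ Set $k:=\lfloor\log_2t\rfloor$ and $\rho:=\bar\rho-2^{-k}R$.
\STATE $\rhd$ Set $V:=2H$. Set all $W_j$, reference functions and visit counts to zero, and empty all lists.
\WHILE{$t<2^{k+1}$ and $t\le T$}
\WHILE{$\max_aQ(a,V)<V(x_t)+\rho-21\eps$}
\STATE $\rhd$ If $V(x_t)<\eps$, set $\bar\rho:=\rho$ and \emph{abort} the episode.
\STATE $\rhd$ Otherwise replace $V$ by $x\mapsto\min\{V(x),\,V(x_t)-\eps+\ell_J|x-x_t|^\alpha\}$.
\ENDWHILE
\STATE $\rhd$ Play $a_t\in\arg\max_aQ(a,V)$, and observe $r_t$ and $s_{t+1}$.
\STATE $\rhd$ Append $t$ to the lists of the $J+1$ pairs containing $(s_t,a_t)$.
\STATE $\rhd$ For $0<j<J$: store $W_{j,t}:=W_j$, and replace $W_j$ by the Euclidean projection onto $\sF_j$ of
\[ W_j+\tfrac12\,\nabla_t(V-W_j)\,(\one_{x_{t+1}}-\one_{x_t}). \]
\STATE $\rhd$ For $0<j<J$: if step $t$ completes a block $B$ of the visited level-$j$ pair, set its reference function to $|B|^{-1}\sum_{i\in B}W_{j,i}$, and empty its list and the lists of its children.
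\STATE $\rhd$ Set $t:=t+1$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $V$ always lies in $\sF_J$. Every episode makes at least one step, because it starts with empty lists. The only operations beyond arithmetic are the projections, which are convex quadratic programs in $N$ variables.

Several ingredients come from earlier work. The telescoping sum~\eqref{eq:Q} follows multilevel Monte Carlo~\cite{heinrich,giles}. Reference functions were used for variance reduction in~\cite{zzj}, and value functions were split across time scales in~\cite{romoff}. Variance bonuses that keep the estimate monotone in $V$ are due to~\cite{zjd}, and lowering an optimistic value in steps of size at least $\eps$ appears in~\cite{strehl}. The update of $W_j$ is the Widrow--Hoff rule, analyzed as in~\cite{clw}.

\section{Regret Bounds}

Call $\psi:\mathbb N\to[1,\infty)$ a \emph{growth rate} if it is nondecreasing and $\psi(m+n)\le\psi(m)\psi(n)$. For $x>0$ define
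\[
   \tau(x):=\min\big\{n\ge1\;:\;A\,n^{2D+1}\psi(n)^D\ge x\big\}.
\]

\begin{theorem}\label{thm:main}
Let $\psi$ be a growth rate, $K\ge16$, and $L,H\ge1$. Let $\mathcal R(T)$ be the minimax regret of the class of MDPs that satisfy Assumptions~\ref{ass:rew}--\ref{ass:span} with $\phi(n)=K\psi(n)$ for $n\ge1$. Then for all $T\ge T_0$,
\[
   c\,\frac{T}{\tau(T)}\;\le\;\mathcal R(T)\;\le\;C\,\frac{T}{\tau(T/\iota^{D+6})}\;\le\;C\,\iota^3\,\frac{T}{\tau(T)} .
\]
Here $c>0$ and $T_0$ depend only on $d$, and $C$ depends only on $d,\alpha,L,H,K$ and $\psi(1)$. The upper bound is attained by \alg\ and holds for every $K\ge1$.
\end{theorem}

The table in the introduction follows by solving for $\tau$. For $\psi(n)=\gamma^n$, both $\tau(T)$ and $\tau(T/\iota^{D+6})$ are of order $\log T$, so the bounds match up to a constant. The upper bound is a consequence of the next theorem, which is proved in Section~\ref{sec:proof}.

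\begin{theorem}\label{thm:upper}
Let $M$ satisfy Assumptions~\ref{ass:rew}--\ref{ass:span}. Suppose that for each $j\le J$ the functions $v_n$ with $n\le H2^j$ have H\"older constant $\ell_j$. Then the regret of \alg\ is at most
\[
    const\cdot\Big(2^{-J}\,T\;+\;\iota^6HA\,\max_j\,2^{J-j}N_j\Big),
\]
with a numerical constant.
\end{theorem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\tau':=\tau(T/\iota^{D+6})$. If $\tau'\le4H$, use that the regret is at most $T$. Otherwise take the largest $J$ with $n:=H2^J<\tau'$. Then $J\ge2$, $n\ge\tau'/2$, and $An^{2D+1}\psi(n)^D<T/\iota^{D+6}$. By Proposition~\ref{prop:hold} we may take $\ell_j:=LKH2^j\psi(n)$. As $D\ge1$, \eqref{eq:N} gives $\bar N\le2^d(\Lambda LK\iota\,n^2\psi(n))^D$. Hence both terms in Theorem~\ref{thm:upper} are $O(T/n)$. Finally, $\tau(T)\le\iota^3\tau'$, because $3(2D+1)\ge D+6$.
\end{proof}

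\begin{remark}[\textbf{contracting dynamics}]
For a fixed coupling the least admissible $\phi$ is submultiplicative. So either it decays geometrically, or it is at least $1$ throughout and its running maximum is a growth rate. In the first case all $v_n$ have a common H\"older constant. Theorem~\ref{thm:upper} with equal $\ell_j$ then gives regret $\tilde O(T^{(D+1)/(D+2)})$, the exponent of bandits with covariates~\cite{rz}. The same applies under the total variation condition of~\cite{or}, where $v_n$ has H\"older constant $L(1+H)$. By Theorem~\ref{thm:main}, for $D>1$ this exponent is already out of reach for bounded sensitivity.
\end{remark}

\begin{remark}[\textbf{continuous actions}]
Let the actions range over $[0,1]^{d'}$. Suppose that changing the action from $a$ to $a'$ changes $r$ by at most $L|a-a'|^\alpha$, and $p$ by at most $\Lambda|a-a'|^\alpha$ in the Wasserstein distance with cost $|\cdot|^\alpha$. Restricting to a grid of $O((\Lambda\ell_J/\xi)^{d'/\alpha})$ actions lowers $\sB h$ in the proof of Lemma~\ref{lem:comp} by at most $\xi$, for which that proof leaves room. The values $v_n$ enter the analysis only through that lemma. So the upper bounds hold with $D=(d+d')/\alpha$ and $A$ replaced by $1$.
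\end{remark}

In the lower bound, a correct action occasionally causes a tiny displacement of the state. The dynamics amplify it at the rate $\psi$ until it is large enough to affect the reward. Amplification was used in~\cite{maran} for the finite horizon problem.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{Construction.} Let $\tau$ be the least power of two with $\tau\ge4\tau(T)$. Let $\delta_1\le\dots\le\delta_\tau$ and $\zeta$ be the largest powers of $1/2$ with
\[
  \delta_k\le\frac18\Big(\frac{\psi(k)}{\tau\psi(\tau)}\Big)^{1/\alpha},\qquad
  \zeta\le\frac18\Big(\frac1{\tau^2\psi(\tau)}\Big)^{1/\alpha}.
\]
Then $\zeta\le\delta_k\le1/(8\tau)$. \emph{Slab} $k$ consists of the states with first coordinate in $[\frac{k-1}{\tau},\frac{k-1/2}{\tau})$. Let $S_{k,0}$ be the part of it where the first coordinate modulo $4\delta_k$ lies in $[0,\delta_k)$. Let $S_{k,1}$ be the shift of $S_{k,0}$ by $2\delta_k$ in that coordinate. Both sets have volume $1/(8\tau)$. By linear interpolation, choose a $2\tau$-Lipschitz function $\chi:\sS\to[1,\tau]$ equal to $k$ on slab $k$, and $\delta_k^{-1}$-Lipschitz functions $\beta_k:\sS\to[0,1]$ equal to $y$ on $S_{k,y}$.

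Partition $\sS$ into $Z:=\zeta^{-d}$ cubes of side $\zeta$. Up to null sets, each $S_{k,y}$ is a union of $Z/(8\tau)$ cubes. The choice of $\tau$ gives
\begin{equation}\label{eq:Z}
   Z\ge8\tau^2,\qquad A\tau Z\ge512\,T .
\end{equation}
Each cube is labeled with an action, and $a^*(s)$ denotes the label at $s$. Let $b(s)\in[0,1]$ be $2/\zeta$ times the distance from $s$ to the boundary of its cube. Its mean on each cube is $\bar b=1/(d+1)$, and $s\mapsto b(s)\one\{a=a^*(s)\}$ is $(2/\zeta)$-Lipschitz.

A transition from $(s,a)$ uses independent uniform variables $\omega_1,\omega_2,\omega_3\in[0,1)$. First read a \emph{clock} $k:=\lfloor\chi(s)+\omega_1\rfloor$ and a \emph{bit} $y:=\one\{\omega_2<\beta_k(s)\}$. An independent coin declares the step a \emph{test} with probability $1/\tau$. Set
\[
  (k^+,y^+):=\begin{cases}\big(1,\;\one\{a=a^*(s),\ \omega_3<b(s)\}\big)&\text{in a test},\\
  \big(\min\{k+1,\tau\},\;y\big)&\text{otherwise.}\end{cases}
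\]
The next state is uniform on $S_{k^+,y^+}$. The reward is deterministic:
\[
  r(s):=\frac{\Pr\{k=\tau,\,y=1\}}{18\tau}=\frac{(\chi(s)-\tau+1)_+\,\beta_\tau(s)}{18\tau}.
\]

\emph{Assumption~\ref{ass:rew}.} A $[0,1]$-valued $\ell$-Lipschitz function has H\"older constant $\ell^\alpha$. Since $(2\tau)^\alpha+\delta_\tau^{-\alpha}\le18\tau$, the reward has H\"older constant $1$.

\emph{Assumption~\ref{ass:sens}.} Give both copies the same $\omega_i$, the same coin, and the same next coordinates $2,\dots,d$. If their new clocks agree, let the next states be equal when the new bits agree, and differ by the shift $2\delta_{k^+}$ otherwise. Under this coupling the difference of the clocks never increases. Put $u:=|s_0-s_0'|$. The copies coincide from the first step on, unless one of three things happens in that step.

(i) The clocks $k,k'$ that are read differ. All later distances are then at most $2|k-k'|/\tau$. As $\E|k-k'|\le2\tau u$, Jensen's inequality bounds the contribution to $\E|s_n-s_n'|^\alpha$ by $(4u)^\alpha$.

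(ii) Both clocks equal $k$, there is no test, and the bits differ. Given $k$, this has probability at most $(u/\delta_k)^\alpha$. After $n$ steps the common clock is at most $k+n$. By submultiplicativity the distance is then at most $4\psi(n)^{1/\alpha}\delta_k$. The contribution is at most $\psi(n)(4u)^\alpha$.

(iii) There is a test and the new bits differ. This has probability at most $(2u/\zeta)^\alpha/\tau\le\tau\psi(\tau)(32u)^\alpha$. After $n$ steps the common clock is at most $n$, so $|s_n-s_n'|^\alpha\le4^{-\alpha}\psi(n)/(\tau\psi(\tau))$. The contribution is at most $\psi(n)(8u)^\alpha$.

In total, $\E|s_n-s_n'|^\alpha\le16\psi(n)u^\alpha$.

\emph{Assumption~\ref{ass:span}.} Let $w_k:=\frac1{18}(1-\frac1\tau)^{\tau-k}$, so that $w_k=\frac{\one\{k=\tau\}}{18\tau}+(1-\frac1\tau)w_{\min\{k+1,\tau\}}$. Put $\rho^*:=w_1\bar b/\tau$ and $h(s):=\E[yw_k]+w_1b(s)/\tau\in[0,1]$, where $k$ and $y$ are read from $s$. The mean of $h$ on $S_{k,y}$ is $yw_k+\rho^*$. Therefore
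\begin{equation}\label{eq:gap}
   r(s)+Ph(s,a)=h(s)+\rho^*-\tfrac{w_1}{\tau}\,b(s)\,\one\{a\ne a^*(s)\},
\end{equation}
and $h$ solves the optimality equation.

\emph{Regret.} Draw the labels independently and uniformly, and start in $S_{\tau,0}$. Tell the learner which steps are tests, and after each test whether its action was the label. The likelihood of the history depends on the labels only through these answers. Call a cube \emph{spent} once a test in it has succeeded or at least $A/2$ tests have been made in it. Given the history, the label of an unspent cube is uniform on more than $A/2$ actions. So any action is correct there with probability at most $\min\{1/2,2/A\}$.

Fix $k<\tau$. The state $s_t$ is in slab $k$ exactly if the last test before $t$ was at step $t-k$, which has probability at most $1/\tau$. The expected number of tests in slab $k$ is thus at most $T/\tau^2$, and the expected number of its spent cubes is at most $4T/(A\tau^2)$. The event that $s_t$ is in slab $k$ is independent of the steps before $t-k$, and on this event at most one further cube is spent before step $t$. Given its clock, its bit and the past, $s_t$ is uniform on $Z/(8\tau)$ cubes. Hence by~\eqref{eq:Z},
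\[
  \Pr\{s_t\text{ is in a spent cube}\mid s_t\text{ is in slab }k\}\le\frac{8\tau}{Z}\Big(\frac{4T}{A\tau^2}+1\Big)\le\frac12 .
\]
For $t>\tau$, the state is in a slab $k<\tau$ with probability $1-(1-1/\tau)^{\tau-1}\ge1/2$. Since it is uniform within its cube, $\E[b(s_t)\one\{a_t\ne a^*(s_t)\}]\ge\bar b/8$. Summing~\eqref{eq:gap} over $t$, the regret averaged over the labels is at least $w_1\bar b(T-\tau)/(8\tau)-1$. As $w_1\ge1/(18e)$ and $\tau\le8\tau(T)\le8\lceil T^{1/3}\rceil$, the claim follows.
\end{proof}

For exponential growth, neither randomness nor the factor $K$ is needed.

\begin{proposition}\label{prop:det}
Let $\gamma>1$. Consider the deterministic MDPs on $[0,1]$ with three actions, $\gamma$-Lipschitz transition maps, $1$-Lipschitz rewards, and $H=1$. Their minimax regret is $\Theta(T/\log T)$.
\end{proposition}
\begin{proof}
The upper bound is contained in Theorem~\ref{thm:main}. For the lower bound we may assume $\gamma\le2$. Let $m:=\lceil2\log_2T\rceil$ and $\zeta:=2^{-m-2}$. Divide $[\frac12,1]$ into $2^m$ equal intervals, and let $z$ be the midpoint of one of them. Action $0$ pays nothing. It maps $s\le\frac12$ to $\min\{\gamma s,\frac12-s\}$, and $s\ge\frac12$ to $(\zeta-|s-z|)_+$. Action $a\in\{1,2\}$ pays $(\min\{s,\frac12-s\})_+$ and maps $s$ to $\frac12\max\{s,\frac12\}+\frac a4$.

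Rewards are at most $\frac14$. Every state can reach $[0,\frac12]$ in one step, and there actions $1$ and $2$ lead to the same successors as from $0$. It follows that $|v_n(s)-v_n(0)|\le\frac14$. Since $\max v_n$ is subadditive and $\min v_n$ is superadditive, Fekete's lemma gives a $\rho^*$ with $\min v_n\le n\rho^*\le\max v_n$ for all $n$. So Assumption~\ref{ass:span} holds.

From $[0,\frac12]$, actions $1$ and $2$ reach $z$ in $m+1$ steps by writing its binary digits. Action $0$ then leads to $\zeta$, and after at most $\log_\gamma(1/\zeta)$ repetitions to $[\frac1{12},\frac16]$. Starting over from there pays at least $\frac1{12}$. Thus $\rho^*=\Omega(1/\log T)$. A learner started in $0$ earns nothing, and sees nothing that depends on $z$, until it plays action $0$ at distance less than $\zeta$ from $z$. For some $z$ this happens within $T$ steps with probability at most $T2^{-m}\le1/T$. Its expected reward is then at most $1$.
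\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

There are two main steps. Section~\ref{sec:var} shows that the observations on level $j$ have average variance of order $H2^{-j}$. It adapts the total variance argument of~\cite{amk} to differences of value functions. Section~\ref{sec:fine} deals with the dependence of $V$ on the data. For finite MDPs with $N$ states this dependence leads to a term of order $N^2A$ in the bounds of~\cite{zamir}, which would be too large here. We use a single union bound for all pairs together, in the spirit of~\cite{zcld}. That a rounded monotone sequence of value functions has few distinct members was also used in~\cite{zzfd}.

The regret is at most $T$, so we may assume $\bar N\le T$. Then $2^J\le H/\xi\le N\le T$ by~\eqref{eq:N}, and so $3\le J+1\le\iota$. We also use $\lambda_jH\le1/12$ and $\sum_{n\le T}1/n\le\iota$. The symbol $\lesssim$ hides numerical constants that do not depend on $\kappa$ or $C_0$. We write $\E_t$ for the expectation given everything up to the choice of $a_t$. Further, $P_tf$ and $\Var_tf$ are the mean and variance of $f$ under $p(\cdot|s_t,a_t)$.

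\subsection{Comparison Functions}

\begin{lemma}\label{lem:comp}
There are $h\in\sF_J$ and $g_j\in\sF_j$ for $0\le j<J$, with $g_0=0$, such that on $\sS$
\[
   \sB h\ge h+\rho^*-2\eps,\qquad \sB g_j\le g_j+\rho^*+3\cdot2^{-j}.
\]
\end{lemma}
\begin{proof}
For $g_0$ this is clear. Put $\bar v_n:=v_n-n\rho^*\in[-H,H]$ and $n_j:=H2^j$. For $j\ge1$ consider
\[
   g_j:=H+\frac1{n_j}\sum_{n=0}^{n_j-1}\bar v_n,\qquad h:=\max_{0\le n<n_J}(\bar v_n+n\eps).
\]
These functions take values in $[0,2H]$ and have H\"older constants $\ell_j$ and $\ell_J$. Convexity of $\sB$ gives $\sB g_j\le g_j+\rho^*+\bar v_{n_j}/n_j\le g_j+\rho^*+2^{-j}$. Monotonicity gives
\[
  \sB h\ge\rho^*-\eps+\max_{1\le n\le n_J}(\bar v_n+n\eps)\ge\rho^*-\eps+h,
\]
because $\bar v_{n_J}+n_J\eps\ge0=\bar v_0$. Now replace each function by its restriction to $X$. This changes it by at most $\xi$, and costs at most $2\xi\le\eps-\xi$ in the inequalities.
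\end{proof}

\begin{lemma}\label{lem:cell}
Let $f$ be a difference of two members of $\sF_j$. As $(s,a)$ ranges over a pair of level $j$, the mean of $f$ under $p(\cdot|s,a)$ varies by at most $6\xi$, and its variance by at most $48H\xi$. On a pair of level $0$, $r(s,a)$ varies by at most $\xi$.
\end{lemma}
\begin{proof}
For $y,y'\in\sS$ we have $|f(y)-f(y')|\le2\ell_j|y-y'|^\alpha+4\xi$. Coupled successors $y,y'$ of two states in the cell satisfy $\E|y-y'|^\alpha\le\Lambda\eta_j^\alpha\le\xi/\ell_j$. Hence $\E|f(y)-f(y')|\le6\xi$. As $|f|\le2H$, the second moments and the squared means each differ by at most $24H\xi$. Finally, $L\eta_0^\alpha\le\xi$.
\end{proof}

\subsection{Validity of the Confidence Bounds}

A \emph{period} of a pair is the sequence of steps appended to its list between two emptyings. The reference functions entering its observations are fixed before it starts and do not change during it.

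Consider the observations with $h$ in place of $V$. Fix a level $j$ and a time, and suppose that a period of level $j$ starts at this time. Write $\lambda=\lambda_j$, let $Y_i$ be the observations of the period, and let $c$ be the conditional mean of the first one. By Lemma~\ref{lem:cell}, the mean observation at any state of the cell is within $6\xi$ of $c$. So $Z_i:=\frac\lambda2(Y_i-c)$ satisfies $|Z_i|\le\frac12$ and $\E_iZ_i\ge-3\lambda\xi$. Since $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$, the process $\exp\sum_i(-Z_i-Z_i^2-3\lambda\xi)$ is a supermartingale. By Ville's inequality it stays below $e^{3\iota}$ with probability at least $1-e^{-3\iota}$. In that case, for every $n$, the first $n$ observations satisfy
\[
   c-\bar Y\le\tfrac\lambda2\big(\hat\sigma^2+(c-\bar Y)^2\big)+6\xi+\tfrac{6\iota}{\lambda n}.
\]
As $\lambda|c-\bar Y|\le1$, this implies $U_j\ge c-12\xi$.

Let $\sG$ be the event that this holds for all levels and starting times. Then $\Pr(\sG^c)\le\iota Te^{-3\iota}\le1/T$. The mean observations of the $J+1$ levels add up to $r+Ph$. So on $\sG$, at all times,
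\begin{equation}\label{eq:opt}
  \max_aQ(a,h)\ge\sB h(s_t)-18(J+1)\xi\ge h(x_t)+\rho^*-20\eps .
\end{equation}

\begin{lemma}\label{lem:abort}
On $\sG$, no episode with target $\rho\le\rho^*$ is aborted.
\end{lemma}
\begin{proof}
The derivative of $U_J$ with respect to $Y_{J,i}$ is $(1+2\lambda_J(Y_{J,i}-\bar Y_J))/|I_J|\ge0$. So $Q(a,V)$ is nondecreasing in $V$. Initially $V\ge h$. If $V\ge h$ and the condition of the innermost loop holds, then~\eqref{eq:opt} gives $V(x_t)-\eps>h(x_t)\ge0$. Thus the episode is not aborted. Since $h\in\sF_J$, the new $V$ is again at least $h$.
\end{proof}

\subsection{Reduction to a Single Episode}

Call an episode \emph{regular} if $\bar\rho\ge\rho^*$ at its start. By Lemma~\ref{lem:abort}, all episodes are regular on $\sG$.

\begin{lemma}\label{lem:ep}
Conditionally on the history at its start, a regular episode with target $\rho$ and length $\nu$ satisfies
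\[
  \E\sum_t(\rho-r_t)\le const\cdot\eps\,\E\nu+R/2 .
\]
\end{lemma}

We first deduce the theorem. Let $\rho_t$ be the target at step $t$. Let $\Sigma$ be the sum of $R/2+\sum_t(\rho^*-\rho_t)$ over all regular episodes. By Lemma~\ref{lem:ep}, the regret is at most $const\cdot\eps T+\E\Sigma+T\Pr(\sG^c)$.

Let \emph{phase} $k$ consist of the steps $2^k\le t<2^{k+1}$, and let $k^*<\iota$ be the last phase. In a regular episode of phase $k$ we have $\rho^*-\rho_t\le2^{-k}R$. So always $\Sigma\le RT/2+\iota R$. On $\sG$, let $o_k\ge0$ be the value of $\bar\rho-\rho^*$ at the end of phase $k$, and $o_{-1}\le1$ its initial value. Each abort in phase $k$ lowers $\bar\rho$ by $2^{-k}R$. Hence the phase has at most $1+2^ko_{k-1}/R$ episodes. Moreover, $\rho^*-\rho_t\le2^{-k}R-o_k$ throughout it. Therefore, on $\sG$,
\[
  \Sigma\le\sum_{k=0}^{k^*}\big(\tfrac32R+2^{k-1}o_{k-1}\big)-\sum_{k=0}^{k^*-1}2^ko_k\le\tfrac32\iota R+\tfrac12 .
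\]
The regret is thus $\lesssim\eps T+\iota R$, as claimed.

It remains to prove Lemma~\ref{lem:ep}. Fix a regular episode and number its steps $1,\dots,\nu$. From now on all sums over $t$ run over these steps, and all expectations are conditional on the history at the start of the episode. Note that $\rho\le1$ and $\nu(\rho^*-\rho)_+\le R$. Whether $t\le\nu$ is known before the transition at step $t$. Let $V_t$ be the function $V$ when $a_t$ is chosen, and define
\[
   e_t:=\big(V_t(x_t)+\rho-r(s_t,a_t)-P_tV_t\big)_+\le3H,\qquad \sE:=\E\sum_te_t,\qquad\bar\nu:=\E\nu .
\]
For any nonincreasing sequence of functions $f_t:X\to[0,B]$,
\begin{equation}\label{eq:tele}
  \sum_t\nabla_tf_t\le B+\sum_{t<\nu}(f_t-f_{t+1})(x_{t+1})\le2NB .
\end{equation}
Applied to $V_t$, this gives
\begin{equation}\label{eq:red}
   \E\sum_t(\rho-r_t)\le\sE+4HN .
\end{equation}

\subsection{Variances within an Episode}\label{sec:var}

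For $0\le j\le J$ put
\[
  \Gamma_j:=H\big(\sE+R+HAN+2^{-j}\bar\nu\big).
\]
Fix $j<J$ and let $u_t:=V_t-g_j+2H\in[0,4H]$. By Lemma~\ref{lem:comp} and the definition of $e_t$,
\[
   u_t(x_t)-P_tu_t\le e_t+(\rho^*-\rho)_++3\cdot2^{-j}.
\]
The reward has canceled in this difference. Use the identity $(\nabla_tu_t)^2=\nabla_t(u_t^2)-2u_t(x_t)\nabla_tu_t$ and apply~\eqref{eq:tele} to $u_t^2$. This gives
\begin{equation}\label{eq:energy}
   \E\sum_t\big(\nabla_t(V_t-g_j)\big)^2\le32H^2N+8H\big(\sE+R+3\cdot2^{-j}\bar\nu\big)\lesssim\Gamma_j .
\end{equation}

So the increments of $V_t$ are well predicted by $g_j$. This function is unknown, but $W_j$ does almost as well. For $0<j<J$, put $y:=\nabla_t(g_j-W_{j,t})$ and $z:=\nabla_t(V_t-g_j)$. The projection does not increase the Euclidean distance to $g_j\in\sF_j$. Hence the update at step $t$ increases $\|W_j-g_j\|_2^2$ by at most $-(y+z)y+\frac12(y+z)^2=\frac12(z^2-y^2)$. Initially this squared distance is at most $4H^2N$. With~\eqref{eq:energy} we obtain
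\begin{equation}\label{eq:lms}
  \E\sum_t\Var_t(W_{j,t}-g_j)\le\E\sum_t\big(\nabla_t(W_{j,t}-g_j)\big)^2\lesssim\Gamma_j .
\end{equation}

Let $G_{j,t}$ be the reference function of the level-$j$ pair visited at step $t$, at the time $a_t$ is chosen. Unless this is the first visit to the pair, let $B$ be its preceding block. Convexity of the variance and Lemma~\ref{lem:cell} give
\[
  \Var_t(G_{j,t}-g_j)\le\frac1{|B|}\sum_{i\in B}\Var_i(W_{j,i}-g_j)+48H\xi .
\]
Each block $B$ is used in this way for at most $2|B|$ steps, and first visits contribute at most $H^2AN$. By~\eqref{eq:energy} and~\eqref{eq:lms}, and since $G_{0,t}=g_0=0$,
\begin{equation}\label{eq:var1}
   \E\sum_t\big(\Var_t(V_t-g_j)+\Var_t(G_{j,t}-g_j)\big)\lesssim\Gamma_j\qquad(0\le j<J).
\end{equation}
Write $G_{j,t}-G_{j-1,t}=(G_{j,t}-g_j)+(g_j-V_t)+(V_t-g_{j-1})+(g_{j-1}-G_{j-1,t})$. As $\Gamma_{j-1}\le2\Gamma_j$, we conclude
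\begin{equation}\label{eq:var2}
   \E\sum_t\Var_t(G_{j,t}-G_{j-1,t})\lesssim\Gamma_j\qquad(0<j<J).
\end{equation}

\subsection{Estimation Errors on the Levels $j<J$}

Fix a level $j\le J$. A reference function changes at most $\iota$ times, so each pair has at most $3\iota$ periods. Let $I_t$ be the level-$j$ list used for $a_t$ at step $t$, let $n_t:=|I_t|$, and let $\langle\cdot\rangle_t$ denote the average over $i\in I_t$. Primed sums are restricted to steps with $n_t\ge1$. Within a period, $\sum'1/n_t\le\iota$.

\begin{lemma}\label{lem:sel}
For each $f$ in a fixed finite index set, let $Z_i^f\in[-1,1]$ be determined by the history up to and including step $i$. Put $M_i^f:=Z_i^f-\E_iZ_i^f-\E_i(Z_i^f)^2$. Let $\sC$ be a fixed collection of sets of at most $k$ indices each. Let $f_1,f_2,\ldots$ be arbitrary random indices that all belong to one, possibly random, member of $\sC$. Then $\Delta_t:=\big(\langle M_i^{f_t}\rangle_t\big)_+$ satisfies
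\[
   \E\sum\nolimits_t'\Delta_t\le\iota\Big(\ln|\sC|+3\iota AN_j\ln\big(k(T+1)\big)\Big).
\]
\end{lemma}
\begin{proof}
Label each period by its pair and its rank among the periods of that pair. There are at most $3\iota AN_j$ labels. The label of a step and its position in its period are known before the transition. A \emph{selection} consists of a member of $\sC$ and, for each label, an index $f$ in that member and a number $n\in\{0,\dots,T\}$. For a fixed selection, let $S$ be the sum over all periods of the first $n$ terms $M_i^f$ of the period, or of all its terms if there are fewer. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\E_i\exp(M_i^f)\le1$, and hence $\E e^S\le1$. By Jensen's inequality, $\E\max S$ is at most the logarithm of the number of selections, which is bounded by the bracket in the claim. Finally, $\max S$ is at least the sum over the periods of the largest value of $n_t\Delta_t$ in the period. So $\sum'\Delta_t\le\iota\max S$.
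\end{proof}

We mostly apply the lemma as follows. Given observations $Y_i^f\in[-2H,2H]$, let $c^f$ be the conditional mean of the first observation in the current period. Take $Z_i^f:=\lambda_j(Y_i^f-c^f)+3\lambda_j^2(Y_i^f-c^f)^2$, so that $|Z_i^f|\le2\lambda_j|Y_i^f-c^f|\le1$. The empirical variance $\hat\sigma^2$ over $I_t$ is at most $\langle(Y_i^f-c^f)^2\rangle_t$. Hence, evaluated at $f=f_t$,
\begin{equation}\label{eq:bern}
  \langle Y_i^f\rangle_t+3\lambda_j\hat\sigma^2\;\le\;\big\langle\E_iY_i^f+7\lambda_j\E_i(Y_i^f-c^f)^2\big\rangle_t+\Delta_t/\lambda_j .
\end{equation}

Let $U_{j,t}$ be the $j$-th term of $Q(a_t,V_t)$. Let $\mu_{j,t}$ be the quantity it estimates, namely $r(s_t,a_t)$ for $j=0$, $P_t(G_{j,t}-G_{j-1,t})$ for $0<j<J$, and $P_t(V_t-G_{J-1,t})$ for $j=J$.

For $j<J$ the observations do not involve $V$, so~\eqref{eq:bern} applies with a single index, and $\E\sum'\Delta_t\lesssim\iota^3AN_j$. By Lemma~\ref{lem:cell}, every $i\in I_t$ has $\E_iY_i\le\mu_{j,t}+6\xi$. For $j>0$ it also has
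\[
  \E_i(Y_i-c)^2\le\Var_t(G_{j,t}-G_{j-1,t})+48H\xi+36\xi^2 .
\]
For $j=0$ use $\E_i(Y_i-c)^2\le1$ and $\bar\nu\le\Gamma_0$ instead. Further, $\sum'12\iota/n_t\lesssim\iota^3AN_j$ and $N_j/\lambda_j\le\iota H\bar N/\kappa$. With~\eqref{eq:var2} we get
\begin{equation}\label{eq:coarse}
  \E\sum\nolimits_t'(U_{j,t}-\mu_{j,t})_+\lesssim\xi\bar\nu+\lambda_j\Gamma_j+\iota^4HA\bar N/\kappa\qquad(j<J).
\end{equation}

\subsection{The Finest Level}\label{sec:fine}

On level $J$ the function $V_t$ depends on the samples to which it is applied. We use chaining over the whole sequence $(V_t)$.

Order $X$ along a path that passes from each cell to an adjacent one. A function in $\sF_J$ changes by at most $\xi$ from one point to the next. Put $\theta_m:=2^m\xi$, and let $m_0\ge0$ be the largest integer with $\theta_{m_0}^2\le H\xi$. Then $4^{m_0}\le H/\xi\le N$, and $m_0\le\iota$. As $N$ is a power of two, for $m\le m_0$ we can cut the path into $2^{-m}N$ segments of $2^m$ points. On each segment, let $[V]_m$ be the value of $V$ at its first point, rounded down to a multiple of $\theta_m$. For $V\in\sF_J$,
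\[
   |V-[V]_m|\le2\theta_m,\qquad [V]_{m+1}=\big[[V]_m\big]_{m+1}\quad(m<m_0).
\]
A \emph{chain} of order $m$ is a sequence of functions that starts with the constant $[2H]_m$, ends with $0$, and in each step lowers one segment by $\theta_m$. It has $k_m\le2HN\xi/\theta_m^2\le2T^2$ steps, and there are at most $N^{k_m}$ chains. Since $V_t$ is nonincreasing, all $[V_t]_m$ lie in a single chain. So Lemma~\ref{lem:sel} applies with $f_t=[V_t]_m$ and the chains as $\sC$. As $\theta_m^2\le H\xi$, each such application gives
\begin{equation}\label{eq:chain}
   \E\sum\nolimits_t'\Delta_t\lesssim\iota^2k_m+\iota^3AN\lesssim\iota^3AN\cdot H\xi/\theta_m^2 .
\end{equation}

Write $\hat P_tf:=\langle f(x_{i+1})\rangle_t$ and $\bar P_tf:=\langle P_if\rangle_t$, and let $\hat\sigma_t^2(f)$ be the empirical variance of the values $f(x_{i+1})$, $i\in I_t$. With $g:=g_{J-1}$, decompose $V_t-G_{J-1,t}=w_t+y_t+z_t$, where
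\[
  w_t:=g-G_{J-1,t},\qquad y_t:=[V_t]_{m_0}-g,\qquad z_t:=V_t-[V_t]_{m_0}.
\]
Since $z_t^2\le4H\xi$, we have $3\lambda_J\hat\sigma_t^2(z_t)\le\xi$, and so
\begin{equation}\label{eq:UJ}
  U_{J,t}\le\big(\hat P_tw_t+3\lambda_J\hat\sigma_t^2(w_t)\big)+\big(\hat P_ty_t+3\lambda_J\hat\sigma_t^2(y_t)\big)+\hat P_tz_t+\xi+\frac{12\iota}{\lambda_Jn_t}.
\end{equation}
We bound the first three terms. Let $i_1$ be the first step of the current period.

The function $w_t$ is fixed during a period, so~\eqref{eq:bern} applies with a single index. By Lemma~\ref{lem:cell}, $P_i(w_t-P_{i_1}w_t)^2\lesssim\Var_tw_t+H\xi$ for $i\in I_t$.

For $y_t$ apply~\eqref{eq:bern} to $Y_i^f=(f-g)(x_{i+1})$ with the chains of order $m_0$. As $\theta_{m_0}^2>H\xi/4$, \eqref{eq:chain} gives $\E\sum'\Delta_t\lesssim\iota^3AN$. Since $y_t=(V_t-g)-z_t$, Lemma~\ref{lem:cell} applied to $V_t-g$ shows that $P_i(y_t-P_{i_1}y_t)^2\lesssim\Var_t(V_t-g)+H\xi$.

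Hence, by~\eqref{eq:var1} for $j=J-1$, the two brackets in~\eqref{eq:UJ} add up to at most $\bar P_t(w_t+y_t)$ plus a nonnegative error. The expected sum of these errors is $\lesssim\xi\bar\nu+\lambda_J\Gamma_J+\iota^3AN/\lambda_J$.

Finally, $z_t=(V_t-[V_t]_0)+\sum_{m<m_0}([V_t]_m-[V_t]_{m+1})$. The first part lies in $[0,\xi]$. The $m$-th summand is a function of $[V_t]_m$ and is bounded by $6\theta_m$. Apply Lemma~\ref{lem:sel} with the chains of order $m$ to $Z_i^f:=\xi\,(f-[f]_{m+1})(x_{i+1})/(6\theta_m^2)$, truncated to $[-\xi/\theta_m,\xi/\theta_m]$. The truncation has no effect at $f=[V_t]_m$. We get
\[
   (\hat P_t-\bar P_t)\big([V_t]_m-[V_t]_{m+1}\big)\le6\xi+6\theta_m^2\Delta_t/\xi .
\]
By~\eqref{eq:chain}, the expected sum of the right side is $\lesssim\xi\bar\nu+\iota^3HAN$ for each of the at most $\iota$ values of $m$.

The main terms add up to $\bar P_t(V_t-G_{J-1,t})$, which is at most $\mu_{J,t}+6\xi$ by Lemma~\ref{lem:cell}. The last term of~\eqref{eq:UJ} sums as before. Altogether,
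\begin{equation}\label{eq:fine}
  \E\sum\nolimits_t'(U_{J,t}-\mu_{J,t})_+\lesssim\eps\bar\nu+\lambda_J\Gamma_J+\iota^4HAN/\kappa .
\end{equation}

\subsection{Summing over the Levels}\label{sec:sum}

When $a_t$ is chosen, $V_t(x_t)+\rho\le Q(a_t,V_t)+21\eps$. Also $\sum_j\mu_{j,t}=r(s_t,a_t)+P_tV_t$. So if none of the lists used for $a_t$ is empty,
\[
   e_t\le21\eps+\sum_{j=0}^J(U_{j,t}-\mu_{j,t})_+ .
\]
Every other step starts a period. There are at most $3\iota^2AN$ such steps, and $e_t\le3H$ in each. Moreover,
\[
   \sum_{j=0}^J\lambda_j\Gamma_j=\frac\kappa\iota\sum_{j=0}^J\Big(2^{j-J}(\sE+R+HAN)+\eps\bar\nu\Big)\le\kappa\big(\sE+R+HAN+\eps\bar\nu\big).
\]
Adding~\eqref{eq:coarse} and~\eqref{eq:fine}, we find a numerical constant $C_1$, independent of $\kappa$ and $C_0$, with
\[
   \sE\le C_1\Big(\kappa(\sE+R)+\eps\bar\nu+\iota^5HA\bar N/\kappa\Big).
\]
Choose $\kappa:=\min\{1/12,\,1/(5C_1)\}$. Since $\sE$ is finite,
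\[
   \sE\le\tfrac14R+\tfrac54C_1\big(\eps\bar\nu+\iota^5HA\bar N/\kappa\big).
\]
With $C_0:=5C_1/\kappa+16$, the right side of~\eqref{eq:red} is at most $\frac54C_1\eps\bar\nu+R/2$. This proves Lemma~\ref{lem:ep}, and with it Theorem~\ref{thm:upper}. \qed

\section{Outlook}

Theorem~\ref{thm:main} settles the dependence on $T$, $A$ and the growth rate up to logarithmic factors. It does not settle the dependence on $H$, $L$ and $K$. In particular, the lower bound does not cover dynamics that are exactly nonexpansive in a prescribed norm. For polynomial growth the hard instances are stochastic, and deterministic systems may admit smaller exponents.

\alg\ needs a bound on the sensitivity as input, and the cost of adapting to an unknown one is open. Assumption~\ref{ass:sens} also constrains all choices of actions, including poor ones. Theorem~\ref{thm:upper} needs less, namely one-step continuity and bounds on the H\"older constants of the optimal values. It would be useful to derive such bounds for unstable systems that can be stabilized by feedback.

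\end{document}
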